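# MICROSCOPIC CORRELATION IN TEMPORAL COARSENING: ONE IDENTITY, A SHORT PROOF, AND THE SHARP CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressing a history into band means loses information, and the loss depends on the history covariance. Anonymous (2026, Theorem 3) proved that, for wide bands and regular residuals, AR(1) correlation multiplies the isotropic task risk by $(1+\phi)/(1-\phi)$, up to an explicit relative error. That proof combines Fourier analysis with estimates of the size and roughness of the change in the optimal decoder. This note proves the full theorem from one expanded square and one application of Cauchy–Schwarz, without estimating the decoder. The shorter argument halves the first term of the original error bound and removes the second. The remaining constant is optimal.

## 1 INTRODUCTION

When a linear task is predicted from $K$ band means of an $H$-step history, the risk is easy to compute if the history is uncorrelated. It is the squared distance from the task loading to the band-constant vectors. Correlation couples the bands, so one wants to know when it changes the relative merit of two partitions.

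Anonymous (2026), called *the source* below, answers this for AR(1) histories in its Theorem 3: correlation of fixed lattice range changes the leading-order risk only by a constant factor. The source designates no main theorem. We take Theorem 3 to be the main one, because its Theorem 1 is a direct computation and its Theorem 2 is the classical cube-root law (Panter & Dite, 1951; Barrow & Smith, 1978). Both are also reproved here for completeness.

The only earlier proof of Theorem 3 that we know is the source's, and most of its work lies in the lower bound. It locates the correlated minimizer relative to the isotropic one, then controls the jumps of their difference at band boundaries. We avoid this by observing that the residual of every decoder has the same inner product with the isotropic residual. Cauchy–Schwarz then bounds all decoders at once. This device is classical: it gives the harmonic-mean bound in the theory of composites (Milton, 2002; Beard et al., 2022; see Appendix B). Applying it here yields three contributions:

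1. *Proof.* Both sides of the estimate follow from one elementary identity. No Fourier analysis, perturbation of a minimizer, or counting of band boundaries is needed.
2. *Strength.* The error constant drops from $2\bar\nu|\phi|(1-|\phi|)^{-2}+40\phi^2(1-|\phi|)^{-4}$ to $\bar\nu|\phi|(1-|\phi|)^{-2}$, and the sign of the error is determined.
3. *Sharpness.* The new constant cannot be lowered for any $\phi\ne0$.

## 2 PROBLEM FORMULATION: RISK AS A DISTANCE

Let $\mathcal P=\{I_1,\dots,I_K\}$ partition $\{1,\dots,H\}$ into contiguous bands, the shortest having $n_{\min}$ elements. Let $P\in\mathbb R^{K\times H}$ compute the band means. For a covariance $\Sigma\succ0$ and a task geometry $M\succeq0$, the risk is

$$J(\mathcal P;\Sigma,M)=\operatorname{tr}(M\mathcal R),\qquad \mathcal R=\Sigma-\Sigma P^\top(P\Sigma P^\top)^{-1}P\Sigma. \tag{1}$$

Write $V=\operatorname{range}(P^\top)$ for the space of band-constant vectors and $\Pi$ for the orthogonal projection onto it. For a scalar task $M=ww^\top$, the block-mean residual is $g_0=w-\Pi w$, so $g_0\perp V$. The two risks to be compared are

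$$J_0=J(\mathcal P;I,ww^\top)=\|g_0\|^2,\qquad J_\phi=J(\mathcal P;\Sigma_\phi,ww^\top),$$

where $\Sigma_\phi(m,n)=\phi^{|m-n|}$ and $|\phi|<1$. If $g_0=0$, both vanish.

We extend vectors by zero to elements of $\ell^2(\mathbb Z)$ and put $(\nabla x)_j=x_j-x_{j-1}$. For $J_0>0$, define

$$\Lambda_\phi=\frac{1+\phi}{1-\phi},\qquad C_\phi=\frac{|\phi|}{(1-|\phi|)^2},\qquad \nu=n_{\min}\frac{\|\nabla g_0\|^2}{\|g_0\|^2}.$$

In the source's terminology, a family of instances is *residually regular* when $\bar\nu=\sup\nu$ is finite.

## 3 RISK COMPARISON AT FINITE BUDGET AND HIGH RESOLUTION

The comparison holds for each individual partition, with no regularity assumption.

**Theorem 1** (Two-sided comparison with the isotropic risk)**.** *Let $|\phi|<1$ and $J_0>0$, and put $\delta=C_\phi\|\nabla g_0\|^2/J_0$. Then*

$$\frac1{1+\delta}\;\le\;\frac{J_\phi}{\Lambda_\phi J_0}\;\le\;1+\delta. \tag{2}$$

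*The ratio is at most $1$ when $\phi\ge0$ and at least $1$ when $\phi\le0$.*

**Corollary 1** (The source's Theorem 3, strengthened)**.** *On every residually regular family with $J_0>0$,*

$$\left|\frac{J_\phi}{\Lambda_\phi J_0}-1\right|\;\le\;\frac{C_\phi\bar\nu}{n_{\min}}\;\le\;\frac1{n_{\min}}\left[\frac{2\bar\nu|\phi|}{(1-|\phi|)^2}+\frac{40\phi^2}{(1-|\phi|)^4}\right]. \tag{3}$$

*For fixed $\phi$, this tends to zero as $n_{\min}\to\infty$. If a class of partitions has a common bound $\bar\nu$ and all its bands have length at least $n$, then any two members $\mathcal P,\mathcal Q$ satisfy*

$$\frac{J_\phi(\mathcal P)}{J_\phi(\mathcal Q)}\;\le\;\Big(1+\frac{C_\phi\bar\nu}{n}\Big)\frac{J_0(\mathcal P)}{J_0(\mathcal Q)}. \tag{4}$$

The last expression in (3) is the source's bound. Inequality (4), read in both orders, is a quantitative form of its conclusion that the leading-order ranking is preserved. In particular, a minimizer of $J_0$ over the class minimizes $J_\phi$ over the class to within a factor $1+C_\phi\bar\nu/n$.

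**Proposition 1** (Sharpness)**.** *For each $0<|\phi|<1$, the first inequality in (3) becomes false if $C_\phi$ is replaced by a smaller constant, even on families with $n_{\min}\to\infty$.*

The main proof is in Appendix A.2. It uses only the least-squares formula of Appendix A.1.

## 4 DISCUSSION

Table 1 lists what replaces each step of the earlier argument.

*Table 1: Ingredients of the two proofs. Step numbers refer to the source's Appendix A.3.*

| Step | Source | This note |
|---|---|---|
| 1 | Spectral density, symbol estimate, Parseval | A geometric series and an expanded square |
| 2 | Test with the isotropic decoder | The same test |
| 3, first part | Bound the jumps of band-constant vectors | Not needed |
| 3, second part | Locate the minimizer using the spectral extremes | Not needed |
| 4 | Split the perturbed gradient and combine the estimates | Cauchy–Schwarz |

The term $40\phi^2(1-|\phi|)^{-4}$ came from the two estimates in step 3 and disappears with them. As a result, $\phi$ may vary along the family: the relative error vanishes whenever $n_{\min}(1-|\phi|)^2\to\infty$ with $\bar\nu$ bounded.

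The proof of Theorem 1 uses no property of the bands beyond $g_0\perp V$, so it applies to any measurement matrix of full row rank. Band width enters only when $\delta$ is rewritten as $C_\phi\nu/n_{\min}$. Residual regularity remains a hypothesis of the asymptotic conclusion, as it is in the source.

## 5 CONCLUSION

The AR(1) rescaling law follows from the orthogonality of the block-mean residual and one identity for the whitening filter. These two facts give the original theorem, the direction of its error, and the best constant.

## A PROOFS

No proof below relies on a result from the source or from the other references.

### A.1 FORMULATION

**Lemma 1** (Least-squares form)**.** *For $\Sigma\succ0$,*

$$J(\mathcal P;\Sigma,ww^\top)=\min_{c\in V}\,(g_0-c)^\top\Sigma(g_0-c).$$

*Proof.* The quadratic $(w-P^\top z)^\top\Sigma(w-P^\top z)$ is minimized at $z=(P\Sigma P^\top)^{-1}P\Sigma w$, where it equals $w^\top\mathcal Rw$. As $z$ varies, $w-P^\top z$ ranges over $w+V=g_0+V$. □

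### A.2 CORRELATED HISTORIES

*Proof of Theorem 1.* **(1) The identity.** Let $(Tx)_j=x_{j-1}$ be the shift on $\ell^2(\mathbb Z)$, so that $\nabla=I-T$, and put $W=I-\phi T$. The inverse $W^{-1}=\sum_{k\ge0}\phi^kT^k$ commutes with $\nabla$ and has norm at most $(1-|\phi|)^{-1}$. Its columns $m$ and $n$ have inner product $\sum_{k\ge0}\phi^{2k+|m-n|}=\Sigma_\phi(m,n)/(1-\phi^2)$. Hence $\Sigma_\phi\succ0$, and Lemma 1 gives

$$\frac{J_\phi}{\Lambda_\phi}=\min_{c\in V}\,(1-\phi)^2\|W^{-1}(g_0-c)\|^2. \tag{5}$$

For every $x\in\ell^2(\mathbb Z)$,

$$\|Wx\|^2=\|W^\top x\|^2=(1-\phi)^2\|x\|^2+\phi\|\nabla x\|^2, \tag{6}$$

because all three expressions expand to $(1+\phi^2)\|x\|^2-2\phi\langle x,Tx\rangle$.

**(2) Upper bound.** Take $c=0$ in (5) and $x=W^{-1}g_0$ in (6):

$$\frac{J_\phi}{\Lambda_\phi}\;\le\;J_0-\phi\|W^{-1}\nabla g_0\|^2\;\le\;(1+\delta)J_0. \tag{7}$$

**(3) Lower bound.** Every $c\in V$ is orthogonal to $g_0$, so $J_0=\langle g_0-c,g_0\rangle=\langle W^{-1}(g_0-c),W^\top g_0\rangle$. Apply Cauchy–Schwarz, minimize over $c$ using (5), and take $x=g_0$ in (6):

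$$J_0^2\;\le\;\frac{J_\phi}{\Lambda_\phi}\left(J_0+\frac{\phi}{(1-\phi)^2}\|\nabla g_0\|^2\right)\;\le\;\frac{J_\phi}{\Lambda_\phi}(1+\delta)J_0. \tag{8}$$

This proves (2). The factor $1+\delta$ can be dropped from (7) when $\phi\ge0$ and from (8) when $\phi\le0$. □

*Proof of Corollary 1.* Inequality (3) follows from (2), since $1/(1+\delta)\ge1-\delta$ and $\delta=C_\phi\nu/n_{\min}$. For (4), put $d=C_\phi\bar\nu/n$. Throughout the class, the ratios $J_\phi/(\Lambda_\phi J_0)$ lie in $[(1+d)^{-1},1]$ if $\phi\ge0$ and in $[1,1+d]$ if $\phi\le0$. The quotient of any two is therefore at most $1+d$. □

This completes the proof of the source's Theorem 3. The next two subsections are supplementary.

### A.3 WHY THE CONSTANT IS SHARP

*Proof of Proposition 1.* Let $N\to\infty$ through even integers, with $H=N-1$ and $K=1$. We use loadings with $w_{N-j}=-w_j$. Both $\mathbf 1$ and $\Sigma_\phi\mathbf 1$ are symmetric under $j\mapsto N-j$, so both are orthogonal to $w$. Thus $g_0=w$, and $c=0$ is optimal in Lemma 1. The first inequality in (7) is then an equality. With $y=\nabla w$, it reads

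$$|J_\phi/\Lambda_\phi-J_0|=|\phi|\,\|W^{-1}y\|^2.$$

Let $s=\operatorname{sign}\phi$. It suffices to arrange that

$$J_0\sim N/2,\qquad \|y\|^2\to L\in(0,\infty),\qquad \|(I-sT)y\|\to0. \tag{9}$$

Indeed, $W=(1-|\phi|)I+|\phi|(I-sT)$ then gives $y=(1-|\phi|)W^{-1}y+o(1)$ in norm. Consequently

$$n_{\min}\left|\frac{J_\phi}{\Lambda_\phi J_0}-1\right|\to2LC_\phi,\qquad \nu\to2L.$$

Discarding initial members of the family brings $\bar\nu$ arbitrarily close to $2L$, which rules out any smaller constant.

For $1\le m<N/2$, let $u^{(m)}_j=\sin(2\pi mj/N)$ on $\{1,\dots,H\}$. Direct computation gives

$$\|u^{(m)}\|^2=\frac N2,\qquad \|\nabla u^{(m)}\|^2=2N\sin^2\frac{\pi m}N,\qquad \|\nabla^2u^{(m)}\|^2=8N\sin^4\frac{\pi m}N+2\sin^2\frac{2\pi m}N.$$

If $\phi>0$, the choice $w=u^{(m)}$ with $m=\lfloor\sqrt N\rfloor$ satisfies (9) with $L=2\pi^2$.

If $\phi<0$, put $v_j=(-1)^ju^{(1)}_j$ and $w=u^{(1)}+N^{-1/2}v$, which is antisymmetric because $N$ is even. Since $\|(I+T)v\|=\|\nabla u^{(1)}\|\to0$, we have $y=2N^{-1/2}v+o(1)$ in norm. Hence (9) holds with $L=2$. □

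### A.4 THE TWO COMPANION THEOREMS

These are Theorems 1 and 2 of the source, and we claim no novelty for them. The source's surrogate is $\widetilde J=\sum_k\operatorname{tr}(M_{I_kI_k}R_{I_k})$, where $R_{I_k}$ is the matrix $\mathcal R$ of (1) for a single band with covariance $\Sigma_{I_kI_k}$.

**Theorem 2** (Compound symmetry)**.** *If $\Sigma=\sigma^2I+\lambda\mathbf 1\mathbf 1^\top$ with $\sigma^2>0$ and $\lambda\ge0$, then*

$$\mathcal R=\sigma^2(I-\Pi)=\operatorname{blockdiag}_k\big[\sigma^2(I-|I_k|^{-1}\mathbf 1\mathbf 1^\top)\big],$$

*and $J=\widetilde J$ for every partition and every $M\succeq0$.*

*Proof.* Since $g_0$ is orthogonal to both $\mathbf 1$ and $c$, the quadratic in Lemma 1 equals $\sigma^2\|g_0\|^2+c^\top\Sigma c$. Thus $w^\top\mathcal Rw=\sigma^2w^\top(I-\Pi)w$ for all $w$, which identifies the symmetric matrix $\mathcal R$. The same formula for a single band shows that $R_{I_k}$ is the $k$th block of $\mathcal R$. □

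**Theorem 3** (Cube-root law)**.** *Let $f_1,\dots,f_R\in C^2([a,b])$ and $\pi_r>0$, with $A=\sum_r\pi_r(f_r')^2>0$. Cut $[a,b]$ at the $k/K$ quantiles of a positive $C^1$ probability density $\rho$, and let $\bar f_{r,I}$ be the mean of $f_r$ on cell $I$. Then*

$$\sum_r\pi_r\sum_I\int_I(f_r-\bar f_{r,I})^2=\frac1{12K^2}\int_a^b\frac A{\rho^2}+o(K^{-2}).$$

*The leading coefficient is uniquely minimized by $\rho^\star=A^{1/3}/Z$, where $Z=\int_a^bA^{1/3}$.*

*Proof.* On a cell of length $\ell$, the mean value and intermediate value theorems provide $\xi,\eta\in I$ with $1/K=\rho(\eta)\ell$ and

$$\int_I(f_r-\bar f_{r,I})^2=\frac1{2\ell}\iint_{I^2}(f_r(x)-f_r(y))^2\,dx\,dy=\frac{f_r'(\xi)^2\ell^3}{12}=\frac1{12K^2}\frac{f_r'(\xi)^2}{\rho(\eta)^2}\,\ell.$$

The mesh is at most $1/(K\min\rho)$, so summation and uniform continuity give the expansion. By the arithmetic–geometric mean inequality, $(\rho^\star)^3/\rho^2+2\rho\ge3\rho^\star$, with equality exactly where $\rho=\rho^\star$. Integration yields $\int A/\rho^2\ge Z^3$, with equality only for $\rho^\star$. □

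## B RELATED WORK AND POSITIONING

**Temporal coarsening.** The rescaling law, the regularity condition, and the constants $\Lambda_\phi$ and $C_\phi$ come from Anonymous (2026). Identity (6) is the time-domain form of the formula used there for the denominator of the AR(1) symbol. The upper bound uses the same trial decoder as that paper and reaches the same value. The essential change is (8), which replaces its steps 3 and 4.

**Complementary variational bounds.** Inequalities (7) and (8) rest on the classical principle that a Schur complement lies between the corresponding compression of an operator and the inverse of the compression of its inverse. In the theory of composites these are the arithmetic- and harmonic-mean bounds, associated with Voigt, Reuss and Wiener (Milton, 2002). Beard et al. (2022, Theorems 7 and 9) give a Hilbert-space treatment. The principle is effective here because the inverse AR(1) form is exactly a combination of $\|x\|^2$ and $\|\nabla x\|^2$, the two quantities that residual regularity compares.

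**Regression with correlated errors.** The filter $W$ is the standard AR(1) whitening transformation (Cochrane & Orcutt, 1949). The role of the spectrum at frequency zero, here $\Lambda_\phi$, is familiar from the asymptotic efficiency of least squares (Grenander & Rosenblatt, 1957; see Ginovyan, 2026, for a survey). Likewise, the compound-symmetry theorem reflects the optimality of least squares with an intercept under equicorrelated errors (McElroy, 1967).
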